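# Non-Borel Masks for Discounted Repair Machines at Non-isolated Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dave, Krishna, Murali and Trivedi model attacks on a Kripke structure by repair machines. These are weighted Büchi transducers in which the cost of a rewriting is the infimum over the runs that realize it. For discounted-sum costs, they compute the optimal threshold of impair verification in polynomial time. They also show that the mask, the set of traces that withstand every attack within budget, is ω-regular when the threshold is isolated. This paper determines what happens at the remaining thresholds, where an unattained infimum matters. For every rational discount factor in (0,1), impair verification at the optimal threshold is $\Pi^1_1$-complete. A three-state machine has a non-Borel mask at every non-negative threshold below the largest possible cost. Emptiness of the mask is $\Pi^1_2$-complete, already at threshold 0 for a fixed machine whose states are all accepting. In contrast, impair verification is in P at every threshold for machines that are letter-to-letter or have only accepting states, and masks for mean costs are always Borel.

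## 1 Introduction

Given a system, an ω-regular set of undesirable behaviors and an attacker who rewrites traces at a cost, the *impair verification* problem asks whether every trace withstands all rewritings within a budget $\tau$. The *mask synthesis* problem asks for the set of traces that do. Dave et al. [5] introduced both problems. For discounted-sum costs, they compute in polynomial time the threshold $\tau^*$ below which verification passes and above which it fails [5, Theorem 5]. They also show that the mask is ω-regular when $\tau$ is isolated from the costs of rewritings [5, Theorem 8]. *This paper shows that the first result cannot be extended to the budget $\tau^*$ itself, and that without isolation the mask need not even be Borel.*

The obstacle already appears in a simple attack on a log. The attacker suppresses records for free, pays one unit to let a record through, and then forges the rest of the log.

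**Example 1.** Let the input be $\#\sigma_0\#\sigma_1\#\cdots$ with $\sigma_n\in\{0,1\}^*$. The following machine starts in state wait, and all its states are accepting.

| From | Reads | Writes | Cost | To |
|---|---|---|---|---|
| wait | any letter | $\epsilon$ | 0 | wait |
| wait | # | $\epsilon$ | 1 | copy |
| copy | a bit | that bit | 0 | copy |
| copy | # | $\epsilon$ | 0 | free |
| free | any letter | any bit | 0 | free |

Under discounting, later records are cheaper to let through. An infinite output therefore costs 0 exactly when infinitely many records are prefixes of it. Asking whether such an output exists is as hard as asking whether a countably branching tree has an infinite branch.

**Contributions.** We prove the following for every rational discount factor in $(0,1)$.

- **Impair Verification.** The problem is $\Pi^1_1$-complete for a fixed machine, a fixed property and threshold 0 (Theorem 1). It is in P at every threshold if the machine is letter-to-letter or all its states are accepting (Theorem 2).
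- **Mask Synthesis.** A three-state machine has a coanalytic-complete mask at every non-negative threshold below the largest possible cost (Theorem 3). For a fixed machine and threshold 0, emptiness of the mask is $\Pi^1_2$-complete (Theorem 4). Neither result uses a Büchi condition.

The three lower bounds match the upper bounds given by the definitions. They all rest on an infimum that no run attains. If one instead required a single run within budget, the masks at threshold 0 would be ω-regular.

For mean costs the phenomenon does not occur: every mask is $\mathbf\Sigma^0_3$, and this level is optimal (Theorem 5).

**Related Work.** Masks extend the robust kernels of Filiot et al. [7] to infinite words. Chatterjee, Doyen and Henzinger [4] showed that cut-point languages of discounted-sum automata need not be ω-regular. Those languages are still open or closed, because the value is continuous. Our results are separate from the universality problems for discounted-sum automata [2]. In particular, they hold for discount factor $1/2$, where those problems are decidable.

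The closest lower bounds are Finkel's. He showed that infinitary rational relations can be analytic-complete [8], that their universality is $\Pi^1_2$-complete [9], and that their disjointness is $\Pi^1_1$-complete [10]. Theorem 1 uses recurring computations in the style of Harel [11]. Its use of a limit to make two transductions agree resembles the arguments on continuity points in [3,10]. The results on relations do not transfer directly to masks, since a mask projects the output away and the projection of a rational relation is ω-regular. Theorem 4 needs a different way of checking computations, which is Lemma 3.

Hunter et al. [12] proved that threshold languages of mean-payoff automata without acceptance conditions are Borel. Theorem 5 reuses their run-switching argument and adds a rounding argument to handle Büchi conditions.

## 2 Preliminaries

Positions in words start at 0, and $x|n$ is the prefix of $x$ of length $n$.

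**Kripke Structures.** A Kripke structure $K$ is a finite graph with initial states and with states labeled in an alphabet $\Sigma$. Its traces $\mathcal T_K$ are the label sequences of its infinite initial paths.

For a nonempty regular language $C\subseteq(\Sigma\setminus\{\#\})^*$, let $K[C]$ be a structure whose traces form the topological closure of $(\#C)^\omega$. It can be computed by taking as states the transitions of a trim automaton for $(\#C)^*$. Its traces with infinitely many $\#$ are exactly the words of $(\#C)^\omega$.

**Cost Aggregation Semantics.** For $0<\lambda<1$, let
$$\mathsf{DSum}(c)=\sum_{i\ge0}\lambda^ic_i,\qquad \mathsf{Mean}(c)=\limsup_{n}\frac1n\sum_{i<n}c_i .$$
In decision problems, $\lambda$ and all thresholds are rational.

**Hierarchies.** Lightface classes such as $\Pi^1_1$ classify decision problems under computable reductions [15]. Boldface classes such as $\mathbf\Pi^1_1$, the coanalytic sets, classify sets of infinite words under continuous reductions [13]. A $\mathbf\Pi^1_1$-complete set is not Borel. We use the following standard facts. In the first three, a sequence $n_0n_1\cdots$ of integers has been coded as $0^{n_0}10^{n_1}1\cdots$.

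- **(F1)** For every $\Sigma^1_1$ set $E\subseteq\mathbb N$ there is a decidable $R$ such that $e\in E$ iff some $y\in\{0,1\}^\omega$ satisfies $R(e,y|n)$ for infinitely many $n$ [15].
- **(F2)** For every $\Sigma^1_2$ set $E\subseteq\mathbb N$ there is a decidable $R$ such that $e\in E$ iff, for some $x\in\{0,1\}^\omega$, every $y\in\{0,1\}^\omega$ satisfies $R(e,x|n,y|n)$ for only finitely many $n$ [15].
- **(F3)** The sets $S\subseteq\{0,1\}^*$ that contain only finitely many prefixes of each infinite word form a $\mathbf\Pi^1_1$-complete family [13, Section 27].
- **(F4)** The ω-regular languages are effectively those definable in monadic second-order logic. Each is a Boolean combination of $\mathbf\Pi^0_2$ sets [17].
- **(F5)** Every recursively enumerable language has the form $\psi(\{w\in H: g(w)=h(w)\})$, where $H$ is regular and $g,h,\psi$ are morphisms [6,16].

## 3 Problem Definition

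**Definition 1 ([5]).** A *repair machine* (RM) $T$ has finitely many states, some initial and some accepting, and finitely many transitions. Each transition reads one letter of $\Sigma$, writes a word of $\Gamma^*$ and has a cost in $\mathbb N$. A run is accepting if it visits accepting states infinitely often. Its cost is the aggregate of its transition costs. For $u\in\Sigma^\omega$ and $v\in\Gamma^\omega$, let
$$[\![T]\!]_*(u,v)=\inf\{\text{cost of }\rho:\ \rho\text{ is an accepting run that reads }u\text{ and writes }v\}.$$

We speak of DSum-RMs and Mean-RMs according to the aggregator. An RM is *all-accepting* if every state is accepting. It is *non-erasing* if every transition writes at least one letter, and *letter-to-letter* if every transition writes exactly one.

The displayed definition of $[\![T]\!]_*$ in [5] leaves acceptance implicit, and the product construction there enforces it. Ignoring acceptance amounts to considering only all-accepting machines. Theorems 3 and 4 therefore hold under either reading, while Theorem 1 needs acceptance.

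**Definition 2 (Mask, Impair Verification [5]).** Fix $K$, $T$, a threshold $\tau\ge0$ and a language $L\subseteq\Gamma^\omega$ given by a Büchi automaton $B$. A word $u$ is *$\tau$-vulnerable* if $[\![T]\!]_*(u,v)\le\tau$ for some $v\in L$. The *mask* $N_\tau$ is the set of traces of $K$ that are not $\tau$-vulnerable. Impair verification *passes* if $N_\tau=\mathcal T_K$, and *fails* otherwise.

The mask is empty exactly when every trace can be rewritten into $L$ within budget. Mask emptiness is thus also the repair problem with unrestricted lookahead.

**Lemma 1.** *Every mask is $\mathbf\Pi^1_1$. Passing impair verification is in $\Pi^1_1$, and mask emptiness is in $\Pi^1_2$.*

*Proof.* A word $u$ is vulnerable iff there exist a word $v$, an accepting run of $B$ on $v$, and accepting runs $\rho_1,\rho_2,\ldots$ of $T$ from $u$ to $v$ such that $\rho_i$ costs at most $\tau+1/i$. The condition on these objects is Borel, and it is arithmetical for rational data. So vulnerability is analytic, and uniformly $\Sigma^1_1$ for rational data. Quantifying over the traces gives the claims. ∎

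## 4 Impair Verification

### 4.1 Lower Bound for DSum-RMs

Fix a $\Sigma^1_1$-complete set $E$, with $R$ as in (F1). We use a nondeterministic one-tape Turing machine $M$ with a distinguished state $\iota$. Configurations are written as words of length at least 2, with the state placed before the scanned cell. The head moves at every step, so $c\vdash c'$ implies $c'\ne c$ and $|c|\le|c'|\le|c|+1$.

An *$(e,p)$-checkpoint* is a configuration $\iota\,1^e;p\,\square^j$, where $p\in\{0,1\}^*$ and $\square$ is the blank. From such a configuration, $M$ guesses a proper extension $p'$ of $p$ and decides $R(e,p')$. If the answer is no, it halts. Otherwise it proceeds to an $(e,p')$-checkpoint, without using $\iota$ on the way.

The relation $\{(c\#,c'\#):c\vdash c'\}$ is computed by a nondeterministic finite transducer. It writes one letter for each letter of $c$, and one or two for the final $\#$. We let it start in a state sim and return there exactly on reading $\#$. The machine $T_1$ consists of this transducer, with all costs 0, together with the following transitions.

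| From | Reads | Writes | Cost | To |
|---|---|---|---|---|
| copy | any letter $a$ | $a$ | 0 | copy |
| copy | any letter $a$ | $a$ | 1 | shift |
| shift | any letter | any one or two letters | 0 | shift |
| shift | # | # | 0 | sim |

The initial state is copy, and only sim is accepting. Let $L_1$ be the set of words with infinitely many $\iota$.

**Theorem 1.** *Fix a rational $\lambda\in(0,1)$, the non-erasing DSum-RM $T_1$, the property $L_1$ and the threshold $0$. Deciding whether a given Kripke structure passes impair verification is $\Pi^1_1$-complete.*

*Proof (Sketch).* Cost 0 requires runs that copy for arbitrarily long, so the output equals the input. Any one of these runs then matches the trace against a shifted copy of itself and certifies a recurring computation of $M$. The full proof is in Appendix A.1.

By [5, Theorem 5], all instances with $\tau\neq\tau^*$ are decided in polynomial time. The hardness thus lies entirely at $\tau=\tau^*$. In [5, Section 5] this threshold is assigned to the failing side. Theorem 1 shows that no algorithm always assigns it correctly.

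### 4.2 Tractable DSum-RMs

The machine $T_1$ uses both a Büchi condition and outputs of varying length. Each of these is necessary.

**Theorem 2.** *For DSum-RMs that are all-accepting or letter-to-letter, impair verification is in P, with $K$, $T$, $B$, $\lambda$ and $\tau$ all part of the input.*

*Proof (Sketch).* At $\tau^*$, verification fails iff an optimal accepting run exists, or some accepting run can be postponed indefinitely along an optimal cycle without changing its input or output. The second condition is witnessed by three paths in a product graph. The full proof is in Appendix A.2.

## 5 Mask Synthesis

### 5.1 Non-Borel Masks for DSum-RMs

We first make Example 1 work at every relevant threshold. Let $D=\lceil1/\lambda\rceil$ and $\tau_{\max}=D/(1-\lambda)$. The machine $T_2$ reads letters $(a,d)\in\{0,1,\#\}\times\{0,\ldots,D\}$ and acts on $a$ as in Example 1. The transition from wait to copy now costs $D$, and every other transition costs $d$. No run costs more than $\tau_{\max}$.

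**Theorem 3.** *Let $\lambda\in(0,1)$, let $K$ have all words as traces, and let $L=\{0,1\}^\omega$. For every real $\tau$ with $0\le\tau<\tau_{\max}$, the mask $N_\tau$ of the three-state all-accepting DSum-RM $T_2$ is $\mathbf\Pi^1_1$-complete.*

*Proof (Sketch).* The digits $d$ spell an expansion of $\tau$ and use up the whole budget. The first track lists a set of words, and (F3) applies. The full proof is in Appendix B.1.

For $\lambda=1/2$, this behavior does not come from the arithmetic of discounted sums. The next observation uses the comparator idea of [1] and is proved in Appendix B.2.

**Proposition 1.** *Let $1/\lambda$ be an integer and let $\tau$ be rational. If a DSum-RM is letter-to-letter, or is both non-erasing and all-accepting, then its mask is effectively ω-regular.*

### 5.2 Mask Emptiness for DSum-RMs

For an all-accepting machine, Theorem 2 decides in polynomial time whether the mask contains every trace. We now show that deciding whether it contains any trace is as hard as Lemma 1 allows.

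Let $(Y_n)$ be a sequence of finite sets of finite words. A *thread* of $(Y_n)$ is an infinite word that has a prefix in $Y_n$ for infinitely many $n$. Example 1 generalizes as follows.

**Lemma 2.** *Let $F$ be a nondeterministic finite transducer on finite words without $\#$ that reads one letter per transition. Write $F(\sigma)\subseteq\Gamma^*$ for its set of outputs on $\sigma$. There is an all-accepting DSum-RM $T_F$ with costs in $\{0,1\}$ such that, for $L=\Gamma^\omega$ and every $\lambda\in(0,1)$:*

1. *every word with finitely many $\#$ is $0$-vulnerable;*
2. *a word $\#\sigma_0\#\sigma_1\cdots$ is $0$-vulnerable iff $(F(\sigma_n))$ has a thread.*

Each run of $T_F$ inspects a single block $\sigma_n$, in one pass, and cannot compare two parts of it. We force such comparisons by making infinitely many runs share an output.

Let $\Gamma=\{0,1\}^2$, and write words over $\Gamma$ as pairs $(x,\mu)$. A position is *marked* if $\mu$ has a 1 there. For a nonempty binary word $p$, let $\varphi(p)$ be the set of pairs $(x,\mu)\in\Gamma^{|p|}$ such that:

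- $x\neq p$;
- the last position is marked;
- no other position at or after the first difference between $x$ and $p$ is marked.

The set $\varphi(p)$ is nonempty, and $\varphi$ is computed by a letter-to-letter finite transducer. We extend $\varphi$ to sets by taking unions.

**Lemma 3.** *Let $(Y_n)$ be a sequence of finite sets of nonempty binary words.*

1. *Suppose $(\varphi(Y_n))$ has no thread. Then each word lies in only finitely many $Y_n$. Moreover, for every $x\in\{0,1\}^\omega$ there is an $\ell$ such that every word of $\bigcup_nY_n$ beginning with $x|\ell$ is a prefix of $x$.*
2. *Suppose each word lies in only finitely many $Y_n$, and all words of $\bigcup_nY_n$ are prefixes of one infinite word. Then $(\varphi(Y_n))$ has no thread.*

Part 1 turns approximate agreement, which compactness provides, into exact agreement. This is enough to check the equations in (F5).

**Theorem 4.** *There is an all-accepting DSum-RM $T_3$ with costs in $\{0,1\}$ such that, for every rational $\lambda\in(0,1)$, with $L=\Gamma^\omega$ and $\tau=0$, deciding whether a given Kripke structure has an empty mask is $\Pi^1_2$-complete.*

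*Proof (Sketch).* Each block carries a certificate, in the sense of (F5), for a finite part of the predicate in (F2). One use of Lemma 3 forces the certificates to be valid along a subsequence. A second use forces them to describe the same word $x$. A third thread test searches for a counterexample $y$. The two lemmas and the theorem are proved in Appendices B.3–B.5.

**Corollary 1.** *In the setting of Theorem 4, some Kripke structure has a nonempty mask that contains no computable word.*

*Proof.* Otherwise the mask would be nonempty iff some program computes a word in it. Since $\Pi^1_1$ is closed under number quantifiers, this would put a $\Sigma^1_2$-complete problem in $\Pi^1_1$. ∎

### 5.3 Mask Synthesis for Mean-RMs

Mask synthesis for Mean-RMs is undecidable [5,7]. Nevertheless, their masks are topologically much simpler than those of DSum-RMs.

**Theorem 5.** *For every Mean-RM, Kripke structure, ω-regular property and real threshold, the mask is $\mathbf\Sigma^0_3$. Some one-state Mean-RM has a $\mathbf\Sigma^0_3$-complete mask at threshold $0$.*

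*Proof (Sketch).* Nearly optimal runs can be spliced into an optimal one. The existence of a nearly optimal run can be tested by a Büchi automaton that reads summaries of segments of doubling length. The full proof is in Appendix B.6.

## 6 Conclusion

This paper determined the worst-case complexity of discounted impair verification and mask synthesis at the thresholds not covered by the theorems of [5]. Verification is $\Pi^1_1$-complete, masks can be coanalytic-complete, and mask emptiness is $\Pi^1_2$-complete. No formalism that defines only Borel sets can describe all discounted masks. An exact algorithm must therefore restrict the threshold, restrict the machine, or change the cost semantics. We leave open the complexity of mask emptiness for non-erasing machines with a Büchi condition.

## A Proofs from Section 4

### A.1 Proof of Theorem 1

The upper bound is Lemma 1. Let $C_e$ be the regular set of configurations that either have a state other than $\iota$ or are an $(e,p)$-checkpoint for some $p$. We show that $K[C_e]$ fails verification iff $e\in E$. Note that an accepting run of $T_1$ costs $\lambda^n$, where $n$ is the position at which it leaves copy.

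*Suppose $e\in E$.* By (F1), $M$ has a computation $c_0\vdash c_1\vdash\cdots$ from an $(e,\epsilon)$-checkpoint that passes infinitely many checkpoints. The word $u=\#c_0\#c_1\cdots$ is a trace and lies in $L_1$. Let $m_i$ be the position of the $\#$ before $c_i$.

Fix $n$. Since $m_i\ge3i$ and $|c_i|\le|c_0|+i$, some $i$ satisfies $|c_i|+1\le m_i-n-1$. Consider the following run.

1. It copies positions $0,\ldots,n$ and enters shift at position $n$.
2. It reads positions $n+1,\ldots,m_i-1$ while writing positions $n+1,\ldots,m_{i+1}-1$ of $u$. This requires $|c_i|+1$ steps that write two letters, which the choice of $i$ allows.
3. It reads and writes $\#$ and enters sim.
4. For every $j\ge i$, it reads $c_j\#$ and writes $c_{j+1}\#$.

This run is accepting, writes $u$ and costs $\lambda^n$. As $n$ was arbitrary, $[\![T_1]\!]_*(u,u)=0$.

*Suppose $[\![T_1]\!]_*(u,v)=0$ for a trace $u$ and some $v\in L_1$.* There are accepting runs from $u$ to $v$ that leave copy arbitrarily late, so $v=u$. Fix one such run. It visits sim infinitely often, so $u=\#c_0\#c_1\cdots$ with all $c_j\in C_e$.

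When the run first enters sim, it has just read the $\#$ before some $c_i$ and written the $\#$ before some $c_{i+d}$. We have $d\ge0$ because $T_1$ is non-erasing. The rest of the run shows that $c_j\vdash c_{j+d}$ for all $j\ge i$. In particular $d\ge1$.

The configurations from $c_i$ on thus split into $d$ infinite computations. Since $u\in L_1$, one of them contains $\iota$ infinitely often. Its configurations with state $\iota$ are checkpoints for $(e,p_0),(e,p_1),\ldots$. By the design of $M$, each $p_{k+1}$ properly extends $p_k$ and satisfies $R(e,p_{k+1})$. The limit of the $p_k$ witnesses $e\in E$. ∎

### A.2 Proof of Theorem 2

**The product.** We use a variant $G$ of the product in [5]. Its vertices are triples $(s,q,b)$ of states of $K$, $T$ and $B$, and a vertex is initial if all three components are. An edge from $(s,q,b)$ to $(s',q',b')$ consists of:

- a transition $s\to s'$ of $K$;
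- a transition $q\to q'$ of $T$ that reads the label of $s$ and writes some word $w$;
- a bit $f$.

We require that $B$ has a path from $b$ to $b'$ on $w$. If $f=1$, this path must take a transition into an accepting state.

The edge has the input, output and cost of its $T$-transition. It is *$T$-accepting* if $q'$ is accepting, and *$B$-accepting* if $f=1$. An infinite path is *accepting* if it has infinitely many edges of both kinds. The accepting initial paths project onto exactly the accepting runs of $T$ from a trace to a word of $L$.

**Thresholds other than $\tau^*$.** Remove the vertices from which no accepting path starts. If no initial vertex remains, verification passes. Otherwise let $V(p)$ be the least cost of an infinite path from $p$, and let $\tau^*$ be the least value of $V$ on initial vertices. As in [5], these values are computed by linear programming.

Every finite path extends to an accepting one, so $\tau^*$ is the infimum of the costs of accepting initial paths. Hence verification passes for $\tau<\tau^*$ and fails for $\tau>\tau^*$.

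**The threshold $\tau^*$.** An edge from $p$ to $p'$ of cost $c$ is *tight* if $V(p)=c+\lambda V(p')$. Call a path *optimal* if it starts at an initial vertex of value $\tau^*$ and all its edges are tight. An infinite initial path costs $\tau^*$ iff it is optimal.

Fix which of the two classes of machines is being considered. We claim that verification fails at $\tau^*$ iff one of the following holds.

- **(i)** There is an optimal accepting path.
- **(ii)** There are a finite optimal path $\eta$ ending at a vertex $p$, and nonempty paths $\alpha:p\to p$, $\beta:p\to r$ and $\gamma:r\to r$ with the same input, such that $\alpha$ is tight and $\gamma^\omega$ is accepting. In the all-accepting case, $\alpha$ must write $\epsilon$. In the letter-to-letter case, $\alpha$, $\beta$ and $\gamma$ must write the same word.

Clearly (i) implies failure. Under (ii), the paths $\eta\alpha^n\beta\gamma^\omega$ are accepting and all have the same input and output. Their costs tend to that of $\eta\alpha^\omega$, which is $\tau^*$. So (ii) also implies failure.

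Conversely, let $[\![T]\!]_*(u,v)\le\tau^*$ for a trace $u$ and some $v\in L$. Fix a path of $K$ for $u$ and an accepting run of $B$ on $v$. Use them to lift runs of $T$ to $G$, setting $f=1$ exactly when the corresponding segment of the run of $B$ enters an accepting state. We obtain accepting paths $\pi_1,\pi_2,\ldots$ from $u$ to $v$ whose costs tend to $\tau^*$. By compactness, we may assume that they converge to a path $\pi$. By continuity of $\mathsf{DSum}$, the path $\pi$ is optimal.

In the all-accepting case, if $\pi$ writes infinitely many letters, then it follows the whole run of $B$ and (i) holds. So in that case we may assume that $\pi$ writes nothing after some time $m$. In the letter-to-letter case, put $m=0$.

Say that two paths *meet* if they are at the same vertex at the same time infinitely often. If $G$ has $|G|$ vertices, then among any $|G|+1$ paths two meet. By Ramsey's theorem, we may assume that the $\pi_i$ meet pairwise.

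Choose a pair $(p,r)$ that equals $(\pi(n),\pi_1(n))$ for infinitely many times $n$, and fix such a time $n\ge m$. Choose $i>1$ such that $\pi_i$ agrees with $\pi$ up to time $n$. Then choose a later time $n'$ with the same pair, so large that between $n$ and $n'$:

- the paths $\pi_i$ and $\pi_1$ are at the same vertex at some time, and
- $\pi_1$ takes accepting edges of both kinds.

Let $\alpha$ and $\gamma$ be the segments of $\pi$ and $\pi_1$ from time $n$ to time $n'$. Let $\beta$ follow $\pi_i$ and then switch to $\pi_1$. These three paths read the same factor of $u$, and in the letter-to-letter case they write the same factor of $v$. This gives (ii) and proves the claim.

Condition (i) is a generalized Büchi nonemptiness test on the tight edges. For each pair $(p,r)$ with $p$ reachable by an optimal path, condition (ii) is a reachability test from $(p,p,r)$ to $(p,r,r)$. It takes place in a threefold product of $G$, with two extra bits for the accepting edges of $\gamma$. Both tests take polynomial time. ∎

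## B Proofs from Section 5

### B.1 Proof of Theorem 3

The upper bound is Lemma 1. For the lower bound, we first expand $\tau$ greedily:
$$r_0=\tau,\qquad d_i=\min(D,\lfloor r_i\rfloor),\qquad r_{i+1}=(r_i-d_i)/\lambda .$$
All $r_i$ are non-negative. While $r_i\ge D$, we have $\tau_{\max}-r_{i+1}=(\tau_{\max}-r_i)/\lambda$. This difference starts positive and cannot exceed $\tau_{\max}$, so $r_m<D$ for some $m$. Whenever $r_i<D$, we have $d_i<D$ and $r_{i+1}<1/\lambda\le D$. Thus $d_i<D$ for all $i\ge m$. The $r_i$ are bounded, so $\sum_i\lambda^id_i=\tau$.

Enumerate $\{0,1\}^*$ without repetition as $s_0,s_1,\ldots$. Given $S\subseteq\{0,1\}^*$, put $\sigma_n=0s_n$ if $s_n\in S$, and $\sigma_n=1^{n+1}0$ otherwise. Let $u_S$ have first track $0^m\#\sigma_0\#\sigma_1\cdots$ and second track $d_0d_1\cdots$. The map $S\mapsto u_S$ is continuous.

Let $k_n\ge m$ be the position of the $\#$ before $\sigma_n$. A run on $u_S$ with infinite output leaves wait at some position $k_n$. Such runs write exactly the infinite words that begin with $\sigma_n$, and each costs
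$$\tau+\lambda^{k_n}(D-d_{k_n}).$$
These costs exceed $\tau$ and tend to $\tau$. Hence $[\![T_2]\!]_*(u_S,v)\le\tau$ iff $\sigma_n$ is a prefix of $v$ for infinitely many $n$.

At most one word of the form $1^{n+1}0$ is a prefix of $v$. Therefore $u_S\in N_\tau$ iff $S$ contains only finitely many prefixes of each infinite word. The theorem follows from (F3). ∎

### B.2 Proof of Proposition 1

Let $W$ be the largest transition cost. The set $C$ of sequences in $\{0,\ldots,W\}^\omega$ with discounted sum at most $\tau$ is ω-regular. Indeed, an automaton can track $r_0=\tau$ and $r_{i+1}=(r_i-c_i)/\lambda$. It rejects exactly when some $r_i$ is negative, and it stops tracking once $r_i\ge W/(1-\lambda)$. All denominators divide that of $\tau$, so finitely many states suffice.

By compactness and continuity, $[\![T]\!]_*(u,v)\le\tau$ iff some limit $\rho$ of accepting runs from $u$ to $v$ has its cost sequence in $C$. In both cases of the proposition $T$ is non-erasing, so $\rho$ itself reads $u$ and writes $v$.

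If $T$ is all-accepting, every run is such a limit for its own input and output. If $T$ is letter-to-letter, a run is such a limit iff each of its prefixes extends to an accepting run with the same input and output. This is expressible in monadic second-order logic.

In both cases, the limits with cost sequence in $C$ and output in $L$ form an effectively ω-regular set of runs. Projecting to the input and complementing within $\mathcal T_K$ gives the mask. ∎

### B.3 Proof of Lemma 2

Add to $F$ three states wait, free and tail, and make all states accepting. Only wait is initial. We keep the transitions of $F$, with cost 0, and add the following ones.

| From | Reads | Writes | Cost | To |
|---|---|---|---|---|
| wait | any letter | $\epsilon$ | 0 | wait |
| wait | # | $\epsilon$ | 1 | an initial state of $F$ |
| a final state of $F$ | # | $\epsilon$ | 0 | free |
| free | any letter | any letter | 0 | free |
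| wait or tail | any letter except # | any letter | 0 | tail |

A word with finitely many $\#$ has a run through tail with cost 0 and infinite output. This proves part 1.

On $\#\sigma_0\#\sigma_1\cdots$, no infinite run enters tail or stays in $F$ forever. So a run with infinite output leaves wait at the position $k_n$ of the $\#$ before some $\sigma_n$. It costs $\lambda^{k_n}$, and such a run can write $v$ iff $v$ has a prefix in $F(\sigma_n)$. The infimum for $v$ is 0 iff this holds for infinitely many $n$, that is, iff $v$ is a thread. ∎

### B.4 Proof of Lemma 3

*Part 1.* If a word $p$ lies in infinitely many $Y_n$, then any infinite extension of a word of $\varphi(p)$ is a thread. This proves the first assertion.

Suppose the second assertion fails for $x$. Then we can choose $p_1,p_2,\ldots\in\bigcup_nY_n$, none a prefix of $x$, such that $p_{i+1}$ begins with the first $|p_i|$ letters of $x$. Their lengths strictly increase. Let $\mu$ mark exactly the positions $|p_i|-1$.

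For $i\ge2$, the first difference between $p_i$ and $x$ is at a position at least $|p_{i-1}|$. Hence the prefix of $(x,\mu)$ of length $|p_i|$ lies in $\varphi(p_i)$. Each $Y_n$ is finite, so infinitely many $Y_n$ contain some $p_i$. Thus $(x,\mu)$ is a thread, a contradiction.

*Part 2.* Let all the words be prefixes of $X$, and suppose that $(x,\mu)$ is a thread. Then it has a prefix in $\varphi(p)$ for arbitrarily long prefixes $p$ of $X$. So infinitely many positions are marked, and $x\ne X$.

Let $j$ be the first position where $x$ and $X$ differ. For each of these words $p$, no position $i$ with $j\le i<|p|-1$ is marked. Hence no position from $j$ on is marked, a contradiction. ∎

### B.5 Proof of Theorem 4

The upper bound is Lemma 1. Fix a $\Sigma^1_2$-complete set $E$, with $R$ as in (F2). We construct $T_3$ and computable structures $K_e$ such that $K_e$ has a nonempty mask iff $e\in E$.

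**A test that survives passing to subsequences.** For a nonempty binary word $p$, let $Z_e(p)$ be the set of pairs $(y,\mu)\in\Gamma^{|p|}$ such that:

- the last position is marked, and
- the number of marked positions is at most the number of $n\le|p|$ with $R(e,p|n,y|n)$.

*Claim.* Let $x\in\{0,1\}^\omega$ and $0<k_0<k_1<\cdots$. The sequence $(Z_e(x|k_i))_i$ has a thread iff some $y$ satisfies $R(e,x|n,y|n)$ for infinitely many $n$.

Indeed, a thread $(y,\mu)$ has infinitely many marked positions. By the second condition, the number of such $n$ is then unbounded. Conversely, given $y$, choose $i_1<i_2<\cdots$ so that at least $j$ values $n\le k_{i_j}$ satisfy $R(e,x|n,y|n)$. Marking exactly the positions $k_{i_j}-1$ gives a thread. This proves the claim.

**Certificates.** Let $J$ be the set of words
$$1^e\,;\,p\,;\,\zeta_1\,;\cdots;\,\zeta_m ,$$
where $e\in\mathbb N$, $p\in\{0,1\}^+$, and $\zeta_1,\ldots,\zeta_m$ lists $Z_e(p)$ in lexicographic order. The list may be empty. The language $J$ is decidable, so (F5) gives
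$$J=\psi(\{w\in H:g(w)=h(w)\}).$$

We may assume that the alphabet of $H$ is disjoint from $\{0,1,\#\}$. After an injective recoding, we may also assume that $g$ and $h$ take values in $\{00,01\}^*$. Since $\{00,01,1\}$ is a prefix code, one of $g(w)1$ and $h(w)1$ is a prefix of the other only if $g(w)=h(w)$.

Define the regular language
$$H_e=H\cap\psi^{-1}\big(1^e\,;\,\{0,1\}^+\,(\,;\,\Gamma^+)^*\big).$$
For $w\in H_e$, let $p(w)$ be the second field of $\psi(w)$, and let $Z(w)$ be the set of its later fields. Call $w$ *valid* if $g(w)=h(w)$. Every valid $w\in H_e$ satisfies $Z(w)=Z_e(p(w))$. Every nonempty binary word equals $p(w)$ for some valid $w\in H_e$.

**The instance.** Let $K_e=K[\{0,1\}^+H_e]$. For a block $tw$ with $t\in\{0,1\}^+$ and $w\in H_e$, put
$$Y(tw)=\{\,t,\ t\,g(w)1,\ t\,h(w)1\,\},$$
$$F(tw)=\varphi(Y(tw))\ \cup\ \varphi(p(w))\ \cup\ Z(w).$$

One finite transducer, independent of $e$, computes $F$ on all such blocks while reading one letter per transition. It guesses which word to produce, applies $g$, $h$ or $\psi$ letter by letter, and selects a field of $\psi(w)$ where needed. For the first two sets in the union, it feeds the result to the transducer for $\varphi$. It guesses the last input letter in order to append the final 1.

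Let $T_3=T_F$ be the machine of Lemma 2. A termwise union of three sequences has a thread iff one of the three does. So the mask of $K_e$ consists of the traces $\#t_0w_0\#t_1w_1\cdots$ for which none of the sequences
$$(\varphi(Y(t_nw_n)))_n,\qquad(\varphi(p(w_n)))_n,\qquad(Z(w_n))_n\tag{$*$}$$
has a thread.

**If $e\in E$, the mask is nonempty.** Let $x$ be a witness in (F2). Choose valid $w_n\in H_e$ with $p(w_n)=x|(n+1)$. Put $t_0=0$ and $t_{n+1}=t_n\,g(w_n)1$.

Then $Y(t_nw_n)=\{t_n,t_{n+1}\}$, and the $t_n$ are strictly increasing prefixes of one infinite word. So are the words $p(w_n)$. By Lemma 3(2), the first two sequences in $(*)$ have no thread. By the claim, neither does the third.

**If the mask is nonempty, then $e\in E$.** Take a trace $\#t_0w_0\#t_1w_1\cdots$ in the mask. Lemma 3(1) applies to the sets $Y(t_nw_n)$ and to the sets $\{p(w_n)\}$. Its first assertion gives $|t_n|\to\infty$ and $|p(w_n)|\to\infty$.

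By compactness, there are an infinite set $I$ of indices and words $X,x\in\{0,1\}^\omega$ such that, along $I$:

- every prefix of $X$ is a prefix of almost all $t_n$;
- every prefix of $x$ is a prefix of almost all $p(w_n)$;
- the lengths $k_n=|p(w_n)|$ strictly increase.

Now apply the second assertion of Lemma 3(1). For almost all $n\in I$, both $t_ng(w_n)1$ and $t_nh(w_n)1$ are prefixes of $X$. One is then a prefix of the other, so $w_n$ is valid. Likewise, $p(w_n)=x|k_n$ for almost all $n\in I$. Hence $Z(w_n)=Z_e(x|k_n)$ for almost all $n\in I$.

The third sequence in $(*)$ has no thread, so this subsequence has none either. By the claim, every $y$ satisfies $R(e,x|n,y|n)$ for only finitely many $n$. Thus $e\in E$. ∎

### B.6 Proof of Theorem 5

We use the product $G$ of Appendix A.2. Let $W$ be its largest edge cost.

**Step 1: splicing.** Suppose that, for every $k\ge1$, the word $u$ has an accepting initial path $\pi_k$ of mean cost at most $\tau+1/k$. We show that it has one of mean cost at most $\tau$. The argument follows [12, Proposition 5].

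Let $S_k(t)$ be the total cost of the first $t$ edges of $\pi_k$. Say that $\pi_i$ and $\pi_j$ *$\delta$-meet* if, at infinitely many times $t$, they are at the same vertex and $|S_i(t)-S_j(t)|\le\delta t$. Among any $|G|(\lfloor W/\delta\rfloor+1)+1$ paths, two $\delta$-meet. We apply Ramsey's theorem for $\delta=2^{-1},2^{-2},\ldots$ to obtain nested infinite families, and pass to a diagonal subsequence. We may then assume that $\pi_k$ and $\pi_{k+1}$ $2^{-k}$-meet for every $k$.

Choose times $0=t_0<t_1<\cdots$ such that, for $k\ge1$:

- $t_k$ is one of the times witnessing that $\pi_k$ and $\pi_{k+1}$ $2^{-k}$-meet;
- $\pi_k$ takes accepting edges of both kinds between $t_{k-1}$ and $t_k$;
- $S_{k+1}(t)\le(\tau+2/k)t$ for all $t\ge t_k$.

The path that follows $\pi_k$ from $t_{k-1}$ to $t_k$, for every $k$, is accepting. At a time $t\in[t_k,t_{k+1}]$, its total cost is at most
$$(\tau+2/k)\,t+\sum_{j=1}^k2^{-j}t_j .$$
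For each fixed $\ell$, the sum is at most $t_\ell+2^{-\ell}t$, so it is $o(t)$. The mean cost is therefore at most $\tau$.

It follows that $u$ is a vulnerable trace iff it has an accepting initial path of mean cost at most $\tau$.

**Step 2: rounding.** Fix an integer $m\ge1$. From $u$ we build a layered graph. Each level $k\ge0$ has the nodes $(p,j)$, where $p$ is a vertex of $G$ and $j\in\{0,\ldots,Wm\}$. Such a node stands for being at $p$ at time $2^k$ with total cost at most $j2^k/m$. A node $(p,j)$ of level 0 is initial if some edge from an initial vertex to $p$ reads the first letter of $u$ and costs at most $j/m$.

Consider a path of $G$ from $p$ to $p'$ that reads positions $2^k,\ldots,2^{k+1}-1$ of $u$. Let $c(t)$ be its cost up to time $t$. It yields an arc from $(p,j)$ on level $k$ to $(p',j')$ on level $k+1$ whenever
$$j2^k/m+c(2^{k+1})\le j'2^{k+1}/m .$$
The arc is *cheap* if $j2^k/m+c(t)\le(\tau+3/m)t$ for all $t\in[2^k,2^{k+1}]$. We label the arc with whether it is cheap and with the kinds of accepting edges on the path.

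Let $U_m$ be the set of words $u$ whose layered graph has an infinite initial path on which almost all arcs are cheap and both accepting kinds occur infinitely often. The initial nodes and the set of labeled arcs on each level range over a finite alphabet, and each depends on a finite part of $u$. So $U_m$ is a continuous preimage of an ω-regular language. By (F4), it is $\mathbf\Pi^0_3$.

If $u\in U_m$, concatenating the underlying paths gives an accepting initial path of mean cost at most $\tau+3/m$.

Conversely, take an accepting initial path of mean cost at most $\tau$, and choose the least admissible $j$ on each level. By induction, $j\le Wm$. The accumulated rounding error at time $2^k$ is at most $(1+2+\cdots+2^k)/m$, which is less than $2t/m$ for $t\ge2^k$. Hence almost all arcs are cheap, and $u\in U_m$.

Together with Step 1, this shows that the vulnerable traces form the $\mathbf\Pi^0_3$ set $\bigcap_mU_m$. Since $\mathcal T_K$ is closed, the mask is $\mathbf\Sigma^0_3$.

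**Step 3: optimality.** Take the one-state accepting machine that copies each bit at a cost equal to that bit. Let $\mathcal T_K=L=\{0,1\}^\omega$ and $\tau=0$. The vulnerable words are the sequences of density zero, which form a $\mathbf\Pi^0_3$-complete set [14]. The mask is therefore $\mathbf\Sigma^0_3$-complete. ∎
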